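# The price of being distribution-free in mixed membership networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed membership distribution-free (MMDF) model, the mean of an edge weight is a bilinear function of two membership vectors, and the law of the weight is unknown. Spectral methods estimate the memberships at rate $n^{-1/2}$. An oracle that knows the law can do far better, for instance $n^{-1}$ for uniform weights. We determine how much of this advantage can be recovered. We give one polynomial-time algorithm that matches the oracle, up to logarithms, whenever the oracle's rate is no faster than $1/n$. It assumes no parametric form, additive noise, differentiability or monotonicity. Beyond $1/n$, not knowing the law has a polynomial cost. If the squared Hellinger distance between laws with means $\theta$ and $\theta'$ is of order $|\theta-\theta'|^{\alpha}$, the oracle's rate is $n^{-1/\alpha}$. The minimax distribution-free rate is $n^{-1/\alpha}$ for $1\le\alpha\le2$ and $n^{-(5-\alpha)/(2+2\alpha)}$ for $0<\alpha<1$, and the same algorithm attains both. Our main condition is that two laws can be told apart by the probability of some interval. Without it, $n^{-1/2}$ cannot be improved.

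## 1 Introduction

The mixed membership stochastic blockmodel [2] assigns to each node of a network a probability vector over $K$ communities. For unweighted networks these vectors can be estimated by locating a simplex in the leading eigenvectors [3, 4]. In a dense network with $n$ nodes, the error per node is $n^{-1/2}$ up to logarithms.

Many networks carry real weights, whose law is rarely known. Qing and Wang [1] therefore introduced the MMDF model, which specifies only the mean of each weight. They fit it by a spectral algorithm, DFSP, with an error bound that depends on the law through its variance and range. This leaves open what is lost by not knowing the law. Their example $A_{ij}\sim\mathrm{Uniform}(0,2\Omega_{ij})$ shows that the loss could be large. Averaging $n$ such weights locates a mean to within $n^{-1/2}$, whereas their maximum locates it to within $n^{-1}$. But using the maximum seems to require knowing that the law has an endpoint, and exactly how that endpoint moves with the mean.

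Three lines of work are closest to this question.

- Xu, Jog and Loh [5] attain the optimal clustering exponent in the weighted blockmodel with unknown smooth densities. There all nodes are pure, so only finitely many laws occur.
- Transforming the entries of a matrix can improve spectral methods [6, 7], and for additive noise the transformation can be learned [8]. These gains are in the constant, as in classical adaptive estimation [9].
- In location estimation and linear regression, rates faster than $n^{-1/2}$ can be attained adaptively under shape constraints [10–13]. The benchmark there is the Hellinger modulus of Donoho and Liu [14], and the unknown is a single noise law that is translated.

In MMDF every value of the mean has its own unknown law, and the means themselves are latent. To our knowledge, no rate faster than $n^{-1/2}$ was known in this setting.

This paper makes four contributions.

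(1) We give a polynomial-time algorithm, rescored DFSP (RDFSP), that learns at ever finer scales how weights should be converted into means.

(2) We prove that RDFSP matches the oracle for every node and every admissible family whose oracle rate is no faster than $1/n$. For uniform weights it attains $1/n$.

(3) We find the minimax rate beyond $1/n$. It is polynomially slower than the oracle's rate, and RDFSP attains it.

(4) We show that if the way in which the laws differ is unrestricted, the spectral rate $n^{-1/2}$ is minimax, however fast the oracle is.

***Notations.*** Write $\ell=\log n$. The probability simplex in $\mathbb R^K$ is $\mathcal S$, with vertices $e_1,\dots,e_K$. Interiors and densities on $\mathcal S$ are relative to its affine hull. The norm $\|\cdot\|$ is Euclidean or spectral. For laws $F,G$ on $\mathbb R$, put
$$H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2,\qquad H_{\rm int}(F,G)=\sup_{I\text{ interval}}\big|\sqrt{F(I)}-\sqrt{G(I)}\big|\le H(F,G).$$
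Constants $c,C>0$ may change from line to line and do not depend on $n$.

## 2 The Model

As in all the examples of [1], the distribution is a family $\mathcal F=\{F_\theta:\theta\in\Theta\}$ in which $F_\theta$ has mean $\theta$. Let $\Pi$ have rows $\pi_1,\dots,\pi_n\in\mathcal S$. Given $\Pi$, the weights $A_{ij}=A_{ji}$, $i<j$, are independent, with
$$A_{ij}\sim F_{\Omega_{ij}},\qquad \Omega=\Pi P\Pi^\top,\qquad \Theta=[\min_{k,l}P_{kl},\ \max_{k,l}P_{kl}].$$
The scale $\rho$ of [1] is absorbed into $P$. The number $K$ is known, while $\Pi$, $P$ and $\mathcal F$ are not.

**Assumption 1.** The number $K\ge3$ and the symmetric nonsingular matrix $P$ are fixed. The vector $P^{-1}\mathbf 1$ has nonzero entries and nonzero sum. The $\pi_i$ are i.i.d. Each equals $e_k$ with probability $\nu_k\ge\ell^4/n$, where $\sum_k\nu_k\le1-1/L$ for a constant $L$. Otherwise it is drawn from a fixed unknown density $f$ that is Lipschitz on $\mathcal S$ and positive in its interior.

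The condition on $P$ is generic. It lets us define the *neutral point* and a radius,
$$x_\circ=\frac{P^{-1}\mathbf 1}{\mathbf 1^\top P^{-1}\mathbf 1},\qquad r_\circ=\tfrac12\min_k|x_\circ(k)|.$$
A node at $x_\circ$ would have the same mean weight to every other node. Let $X=\{x\in\mathcal S:\|x-x_\circ\|\ge r_\circ\}$, and let $\mu$ be the law with density proportional to $f1_X$. The deleted ball lies either inside $\mathcal S$ or outside it. Hence $X$ contains the vertices and has connected interior.

The information in a weight is measured by the modulus
$$h(u)=\sup\{H(F_\theta,F_{\theta'}):|\theta-\theta'|\le u\}.$$
The triangle inequality gives $h(2u)\le2h(u)$.

**Assumption 2.** For constants $L$ and $\kappa\in(0,1]$:

(a) $\int e^{|y|/L}\,dF_\theta(y)\le2$ for all $\theta$.

(b) $h(u')\ge L^{-1}(u'/u)^\kappa h(u)$ for $0<u\le u'\le|\Theta|$.

(c) $H_{\rm int}(F_\theta,F_{\theta'})\ge h(|\theta-\theta'|)/(L\ell)$ whenever $|\theta-\theta'|\ge n^{-2}$.

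Condition (b) excludes long plateaus of $h$. Condition (c) says that the separation is comparable across $\Theta$ and is visible on some interval. That interval is unknown and may depend arbitrarily on $(\theta,\theta')$. The laws may be discrete or continuous, and $\mathcal F$ may change with $n$.

**Definition 1.** (Rates) Put
$$\omega_n=\inf\{u:h^2(u)\ge\tfrac1n\},\qquad \bar\omega_n=\inf\big\{u:h^2(u)\ge\max(\tfrac1n,\tfrac1{n^2u})\big\},\qquad \delta_n=\bar\omega_n\min\{1,\sqrt{n\bar\omega_n}\}.$$

The oracle rate $\omega_n$ is the resolution of the $n$ weights at one node. The scale $\bar\omega_n$ also requires that the roughly $n^2u$ edges with means in an interval of length $u$ suffice to learn the law there. If $\omega_n\ge1/n$, then $\omega_n=\bar\omega_n=\delta_n$.

The next lemma is what allows the low rank of $\Omega$ to replace knowledge of $\mathcal F$. For a monomial $\phi$ on $\mathcal S$, let $\phi^\mu$ be its residual after projection onto the linear functions in $L^2(\mu)$.

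**Lemma 1.** (Rigidity) Let $\gamma$ be bounded and measurable on $\Theta$. Suppose that
$$\iint\gamma(x^\top Py)\,\phi_1^\mu(x)\phi_2^\mu(y)\,d\mu(x)\,d\mu(y)\tag{1}$$
vanishes for all monomials $\phi_1,\phi_2$. Then $\gamma$ is affine almost everywhere.

An affine change of $\Omega$ replaces $P$ by $aP+c\mathbf 1\mathbf 1^\top$ and leaves $\Pi$ unchanged. Proofs are collected in Appendix B.

## 3 Algorithm

We begin with the ideal case in which $\mathcal F$ is known. Suppose a pilot matrix $M$ is entrywise within $t$ of $\Omega$. Cut the line into *blocks* of length $b\gg t$. For points $z,z'$ and a set $I$ that separates their laws, define the *decoder*
$$d_{z,z'}(y)=\frac{1_I(y)-F_z(I)}{F_{z'}(I)-F_z(I)}.\tag{2}$$
If $M_{ij}$ lies in the block $[z,z+b)$, replace $A_{ij}$ by $z+b\,d_{z,z+b}(A_{ij})$. The new weight has three useful properties.

- Its standard deviation is about $b/h(b)$, which can be much smaller than that of $A_{ij}$.
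- It is unbiased at both ends of the block. The pilot selects a wrong block only near an end, so pilot errors have only a second-order effect.
- Its remaining bias is a function of $\Omega_{ij}$ alone. The rapidly varying part averages out along each row, and the slowly varying part can be subtracted on longer intervals, called *bins*.

A rank-$K$ approximation of the rescored matrix is therefore a better pilot.

In the real case, the probabilities in (2) are estimated from edges with similar pilot values. The slowly varying bias is then unknown, and it can be as large as the pilot error. By Lemma 1, any bias that is not affine shows up as a departure from rank $K$. A linear program removes it.

For $0\le s\le S=\lceil3\ell\rceil$, set $\Lambda=\ell^{5/\kappa}$, $q=\ell^{-2}$ and
$$\beta_s=\frac{2^{-s}\ell^4}{\sqrt n},\qquad t_s=\beta_s\min\{1,\sqrt{n\beta_s}\},\qquad b_s=\Lambda\beta_s,\qquad w_s=b_s\Big\lceil\frac{t_s}{\ell^6b_s^2}\Big\rceil .$$
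Let $\mathrm{SP}(Z)$ denote the vertex hunting and normalization steps of DFSP applied to a matrix $Z$ (Appendix A). Singular inverses are read as pseudo-inverses, and other undefined ratios as zero.

**Algorithm 1** (RDFSP). *Input:* $A$, $K$, $\kappa$ and a fixed $r\in(0,\frac12]$.

**1. Split.** Divide the nodes into halves $V_1,V_2$, and divide $V_2$ into $4S+1$ nearly equal sets. A *group* consists of a row set and a column set. The target group has rows $V_1$ and one of the small sets as columns. The other sets form groups $\mathcal L_s,\mathcal C_s$ for $0\le s<S$. Independently give each pair of nodes at most one color, each of the colors $-2,-1,\dots,S-1$ having probability $q$.

**2. Start.** Do the following within each group, using only its nodes.

- Let $A^{(j)}$ keep the weights of color $j$, divided by $q$. Let $\hat U$ hold the $K$ leading eigenvectors, by magnitude, of $A^{(-2)}$.
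- Put $\tilde\Pi=\mathrm{SP}(A^{(-1)}\hat U)$ and $\tilde P=\tilde\Pi^+A^{(-1)}(\tilde\Pi^+)^\top$. Compute $\tilde x_\circ,\tilde r_\circ$ from $\tilde P$.
- Call $i$ *active* if $\max_k\tilde\pi_i(k)\le1-\beta_0$ and $\|\tilde\pi_i-\tilde x_\circ\|\ge\tilde r_\circ+\beta_0$. Discard the inactive columns.
- Put $M_{ij}=\tilde\pi_i^\top\tilde P\tilde\pi_j$. Let $W_{\rm r}$ have $i$th row $\tilde\pi_i^\top$ divided by the number of active rows if $i$ is active, and zero otherwise. Define $W_{\rm c}$ likewise for columns.

**3. Refine.** For $s=0,\dots,S-1$, dropping the subscript $s$ from $\beta,t,b,w$:

*(a) Learn on $\mathcal L_s$.* The *window* at $z$ consists of the active pairs of color $s$ with $|M_{ij}-z|\le2\beta$. It is *full* if it has at least $n^2\beta/\ell^5$ pairs. Let $\hat F_z$ be the empirical law of its weights. Define $d_{z,z'}=1-d_{z',z}$ by (2), using $\hat F$ and an interval attaining $H_{\rm int}(\hat F_z,\hat F_{z'})$.

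A bin $[kw,(k+1)w)$ is *trusted* if all points of $b\mathbb Z$ in its closure have full windows, and it contains $M_{ij}$ for at least a fraction $w/\ell$ of the active pairs. For $m$ in a trusted bin and $z=b\lfloor m/b\rfloor$, put
$$\psi(m,y)=z+b\,d_{z,z+b}(y)-m.$$
Put $\psi=0$ for other $m$. In each remaining group, let
$$R_{ij}=q^{-1}1\{(i,j)\text{ has color }s\}\,\psi(M_{ij},A_{ij}).$$

*(b) Calibrate on $\mathcal C_s$.* For a trusted bin $B$, let $\bar R_B$ be the average of $R$ over active pairs with $M_{ij}\in B$. For a monomial $\phi$, let $\hat\phi(i)$ be the residual of the regression of $\phi(\tilde\pi_i)$ on $\tilde\pi_i$ over active rows, and similarly for columns. Consider step functions $\xi$ that vanish off the trusted bins and equal a constant within $2t$ of $\bar R_B$ on each trusted $B$. Choose one minimizing
$$\max_{\deg\phi_1,\deg\phi_2\le\ell}\Big|\operatorname*{avg}_{i,j\text{ active}}\big(R_{ij}-\xi(M_{ij})\big)\hat\phi_1(i)\hat\phi_2(j)\Big|.\tag{3}$$

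*(c) Update.* Discard $\mathcal L_s$ and $\mathcal C_s$. In each remaining group, put $T=M+R-\xi(M)$, with $\xi$ applied entrywise, and
$$M\leftarrow TW_{\rm c}(W_{\rm r}^\top TW_{\rm c})^{-1}W_{\rm r}^\top T.$$

**4. Read off.** For each $s<S$, let $M$ be the target group's pilot at the start of stage $s$. Obtain vectors $\pi_i^{(s)}$ from $\mathrm{SP}(MW_{\rm c})$, seeking the corner rows $\hat{\mathcal I}$ among those with $\|\tilde\pi_i-\tilde x_\circ\|\ge\tilde r_\circ/2$. Match the labels to $\tilde\Pi$.

Call $i$ *central* if $\|\tilde\pi_i-\tilde x_\circ\|\le r/2$. For a central node, find $\pi_i^{(s)}$ instead by a tournament on a $\beta_s$-net of $\mathcal S$. Put $m_j(x)=x^\top M(\hat{\mathcal I},j)$. Candidates $x,x'$ at distance at least $\ell b_s$ play a match, which $x$ wins if the average of $d_{m_j(x),m_j(x')}(A_{ij})$ is below $\frac12$. The average is over pairs $(i,j)$ of color $s$ for which both windows are full and $|m_j(x)-m_j(x')|\ge b_s$. Take a candidate that wins all its matches, or $\tilde\pi_i$ if there is none.

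Start from $\hat\pi_i=\til\pi_i$. For $s=0,1,\dots$, move $\hat\pi_i$ toward $\pi_i^{(s)}$, stopping on arrival or after distance $\ell t_s$. For central nodes the distance allowed is $\ell^2b_s$.

**5. Repeat** with $V_1$ and $V_2$ exchanged. Match the labels of the two halves by running Step 2 on the whole network.

There are $O(\ell)$ stages, (3) is a linear program, and the nets have $n^{O(K)}$ points. RDFSP therefore runs in polynomial time for fixed $K$.

**Remark 1.** Several ingredients are standard. Learning a score on a separate sample goes back to [9]. Interval tests for Hellinger separation appear in [11, 15], tournaments in [16], and the final rule of Step 4 is a form of Lepski's method [17]. Alternation between an unknown monotone link and a low-rank matrix is used in [18]. The new ingredients are the end-matched decoders and their calibration through Lemma 1.

## 4 Asymptotic Optimality

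With $\mathcal P$ ranging over permutation matrices, define
$$\mathrm{err}_r(\hat\Pi)=\min_{\mathcal P}\ \max_{i:\ \|\pi_i-x_\circ\|\ge r}\|\hat\pi_i-\mathcal P\pi_i\|_1 .$$
Thus $\mathrm{err}_0$ is the maximum over all nodes, which is the loss used in [1].

**Theorem 1.** (Error of RDFSP) Under Assumptions 1 and 2, there is $C=C(\kappa)$ such that for all $n\ge n_0(P,f,L,\kappa,r)$, with probability at least $1-n^{-3}$,
$$\mathrm{err}_0(\hat\Pi)\le\ell^C\,\bar\omega_n\qquad\text{and}\qquad \mathrm{err}_r(\hat\Pi)\le\ell^C\,\delta_n .$$

For $0<\alpha\le2$, let $\mathfrak F_\alpha$ be the class of families that satisfy Assumption 2(a), Assumption 2(c) and
$$L^{-1}|\theta-\theta'|^\alpha\le H^2(F_\theta,F_{\theta'})\le L|\theta-\theta'|^\alpha\quad\text{for all }\theta,\theta'.\tag{4}$$
They satisfy Assumption 2(b) for every $\kappa\le\alpha/2$.

**Theorem 2.** (The oracle) Let Assumption 1 hold.

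(a) Fix any $\mathcal F$ satisfying Assumption 2. Every estimator has $\mathbb P(\mathrm{err}_r\ge c\,\omega_n)\ge c$ for large $n$, even if it knows $\mathcal F$, $P$, $f$ and $\pi_2,\dots,\pi_n$.

(b) For known $\mathcal F\in\mathfrak F_\alpha$, some estimator has $\mathrm{err}_r\le\ell^Cn^{-1/\alpha}$ with probability at least $1-n^{-3}$ for large $n$.

**Corollary 1.** Under Assumptions 1 and 2, if $\omega_n\ge1/n$, then RDFSP estimates every membership vector at the optimal rate for that particular $\mathcal F$, up to logarithms.

### 4.1 Examples

The algorithm is the same in all these examples and is told only the lower bound $\kappa$.

**Example 1.** For $\mathrm{Uniform}(0,2\theta)$ with $P$ entrywise positive, $H^2=2(1-\sqrt{\theta/\theta'})$ when $\theta<\theta'$. The interval $(2\theta,2\theta']$ verifies (c). So $\alpha=1$, and RDFSP attains the optimal rate $n^{-1}$. The bound in [1, Example 4] is $n^{-1/2}$.

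**Example 2.** Normal, Bernoulli, Poisson and signed weights have $\alpha=2$ when their variances stay away from zero. A half-line verifies (c), and the optimal rate is $n^{-1/2}$.

**Example 3.** The shifted law $\theta-\alpha+\mathrm{Gamma}(\alpha,1)$ satisfies (4) for $\alpha<2$ [19]. The interval between the two left endpoints verifies (c). Every rate between $n^{-1/2}$ and $n^{-1}$ therefore occurs and is attained.

**Example 4.** Let $A_{ij}-\Omega_{ij}$ have any fixed centered log-concave density, not necessarily symmetric. By Prékopa's theorem, $-\log(1-H^2/2)$ is convex in the shift, which gives (b) with $\kappa=\frac12$. The likelihood ratios are monotone, so Lemma 8 gives (c). Also $h^2(u)\le Cu$, so $\omega_n\ge c/n$ and $\bar\omega_n\le C\omega_n$. RDFSP thus matches the oracle for each such density.

### 4.2 Missing edges

Suppose no $F_\theta$ has an atom at zero, and each weight is independently replaced by zero with a fixed probability $1-p_0<1$. The result is again an MMDF model, with matrix $p_0P$. Squared Hellinger distances are multiplied by $p_0$. Splitting an interval at zero shows that (c) persists with a larger $L$. All exponents are unchanged, and $p_0$ need not be known.

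## 5 The Price of an Unknown Distribution

For $\mathcal F\in\mathfrak F_\alpha$ with $\alpha<1$, Definition 1 gives
$$\bar\omega_n\asymp n^{-2/(1+\alpha)},\qquad \delta_n\asymp n^{-(5-\alpha)/(2+2\alpha)}\gg n^{-1/\alpha}.$$
The laws can be learned only down to the scale $\bar\omega_n$. At that scale a weight carries information $h^2(\bar\omega_n)/\bar\omega_n^2$ about its mean, and averaging $n$ weights gives $\delta_n$. The next theorem shows that finer structure cannot be exploited.

**Theorem 3.** (Lower bounds) Fix any $P,f$ as in Assumption 1, let $\nu_k=\ell^4/n$, and let $L\ge L_0(\alpha,P)$. For large $n$, the following hold for every estimator, even one that knows $P$, $f$, $\alpha$ and $\pi_2,\dots,\pi_n$.

(a) If $0<\alpha<1$, some $\mathcal F\in\mathfrak F_\alpha$ has
$$\mathbb P\big(\mathrm{err}_r\ge\ell^{-C}n^{-(5-\alpha)/(2+2\alpha)}\big)\ge c.$$
If $\alpha>1/6$, this $\mathcal F$ can be chosen to satisfy Assumption 2(c) at all distances.

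(b) If $0<\alpha<2$, some $\mathcal F$ satisfying Assumption 2(a) and (4) has $\mathbb P(\mathrm{err}_r\ge cn^{-1/2})\ge c$.

Theorems 1–3 and Lemma 4 give the minimax rates for $\mathrm{err}_r$, up to logarithms.

| | $\mathcal F$ known | $\mathcal F\in\mathfrak F_\alpha$ unknown | unknown, without (c) |
|---|---|---|---|
| $1\le\alpha\le2$ | $n^{-1/\alpha}$ | $n^{-1/\alpha}$ | $n^{-1/2}$ |
| $0<\alpha<1$ | $n^{-1/\alpha}$ | $n^{-(5-\alpha)/(2+2\alpha)}$ | $n^{-1/2}$ |

## 6 Conclusion

When the laws are separated by intervals, being distribution-free costs only logarithms down to accuracy $1/n$, and a polynomial factor beyond it. One algorithm is optimal in both ranges.

The results concern dense networks with fixed $K\ge3$ and random memberships. The logarithmic factors are large, and we make no claim about performance at moderate $n$. Three questions remain open.

- For $K=2$, Lemma 1 fails, and the rates may differ.
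- For $\alpha<1$ and nodes close to $x_\circ$, we prove only the rate $n^{-2/(1+\alpha)}$.
- For $\alpha\le1/6$, imposing (c) below the scale $n^{-2}$ may allow a faster rate.

## Appendix A. Vertex hunting

Successive projection selects $K$ rows $\hat{\mathcal I}$ of $Z$ by repeatedly taking a longest row and projecting it out. The matrix $\mathrm{SP}(Z)$ is $Z\,Z(\hat{\mathcal I},:)^{-1}$, with negative entries set to zero and rows normalized to sum to one.

We use the following form of [20, Theorem 3]. Let $Z=\Pi B+E$, where every community has a pure row and $B\in\mathbb R^{K\times K}$ has bounded condition number. If the rows of $E$ have norm at most $\epsilon\|B\|$, with $\epsilon$ below a constant, then the selected rows are within $O(\epsilon\|B\|)$ of the rows of $B$, up to order. Consequently $\mathrm{SP}(Z)$ has row errors $O(\epsilon)$.

## Appendix B. Proofs

"W.h.p." means with probability $1-O(n^{-D})$ for each fixed $D$. All union bounds involve polynomially many events. The $o(\cdot)$ terms are uniform in $\mathcal F$ and in the stage. Call $x\in\mathcal S$, or a node with membership $x$, *good* if $\|x-x_\circ\|\ge\min(r,r_\circ)/3$.

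### B.1 Proof of Lemma 1 and two consequences

With $\theta_\circ=1/(\mathbf 1^\top P^{-1}\mathbf 1)$, we have
$$x^\top Py=\theta_\circ+(x-x_\circ)^\top P(y-x_\circ)\qquad(x,y\in\mathcal S).$$
The form $P$ is nondegenerate on $\mathbf 1^\perp$. So the gradient of $y\mapsto x^\top Py$ along $\mathcal S$ has norm at least $c\|x-x_\circ\|$. The interior of $X$ is connected and its closure contains the vertices. Hence every interior point of $\Theta$ equals $x^\top Py$ for some interior points $x,y$ of $X$.

*Proof of Lemma 1.* Polynomials are dense in $L^2(\mu)$. The hypothesis therefore gives
$$\gamma(x^\top Py)=a_1(x)^\top y+x^\top a_2(y)\quad\text{a.e. on }X^2,$$
with $a_1,a_2\in L^2(\mu)$. Choose affine coordinates $u$ for $x$ and $v$ for $y$, both nonzero vectors of $\mathbb R^{K-1}$, in which $x^\top Py=\theta_\circ+u\cdot v$. Two derivatives in $u$ and two in $v$, taken as distributions, annihilate the right side.

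Differentiate twice in $u$ along $e$ and twice in $v$ along $e'$, where $e\perp e'$. This yields
$$(e\cdot v)^2(e'\cdot u)^2\,\gamma^{(4)}(\theta_\circ+u\cdot v)=0 .$$
Since $K-1\ge2$, at any given point we can choose $e,e'$ so that the prefactor is nonzero. The map $(u,v)\mapsto u\cdot v$ is a submersion there. Hence $\gamma^{(4)}=0$ in the interior of $\Theta$, and $\gamma(\theta_\circ+z)=\sum_{k\le3}c_kz^k$.

Now apply $\partial_{u_1}^2\partial_{v_1}^2$. We obtain $4c_2+c_3Q(u,v)=0$ on an open set, where $Q$ is a nonzero quadratic form. Thus $c_2=c_3=0$. ∎

Write $\mathrm{TV}(v)$ for the total variation of a function $v$ on $\mathbb R$. Let $p$ be the density of $x^\top Py$ under $\mu\otimes\mu$.

**Lemma 2.** For good $x$ and Lipschitz $\phi$, the image of $\phi\,d\mu$ under $y\mapsto x^\top Py$ has a density $v$ supported on $\Theta$, with
$$\|v\|_\infty\le\mathrm{TV}(v)\le C(\|\phi\|_\infty+\mathrm{Lip}\,\phi).$$
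In particular $\mathrm{TV}(p)\le C$. For each compact interval $\Theta_0$ in the interior of $\Theta$, there is a compact $X_0$ in the interior of $X$ such that pairs in $X_0^2$ contribute at least $c$ to $p$ on $\Theta_0$.

*Proof.* Translating $\phi f1_X$ by a vector $z$ changes it by at most $C(\|\phi\|_\infty+\mathrm{Lip}\,\phi)\|z\|$ in $L^1$. Translation along the gradient shifts $v$ by at least $c\|z\|$, which gives the first claim. For the last claim, each $\theta\in\Theta_0$ is attained at an interior pair, where the density is positive and the gradient is nonzero. This gives the bound near $\theta$, and compactness finishes the proof. ∎

**Lemma 3.** Let $|\gamma_n|\le1$ on $\Theta$, and suppose that (1) for $\gamma_n$ tends to zero for every fixed pair of monomials. Then there are affine functions $\lambda_n$ with $|\lambda_n|\le1$ on $\Theta$ such that $\int(\gamma_n-\lambda_n)v\to0$, uniformly over $v$ supported on $\Theta$ with $\mathrm{TV}(v)\le1$.

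*Proof.* Every subsequence has a further subsequence that converges weak-$*$ in $L^\infty$. By Lemma 1 its limit is affine. By Helly's theorem the functions $v$ form a relatively compact subset of $L^1$, so the convergence is uniform over them. ∎

### B.2 The start, and sampling bounds

**Lemma 4.** Under Assumptions 1 and 2(a), w.h.p. in every group, and on the whole network, the rows of $\tilde\Pi$ and the entries of $\tilde P$ have error $o(\beta_0)$, up to labels.

*Proof.* The group has $N\ge cn/\ell$ nodes. W.h.p. it contains pure nodes of each type, and the singular values of its $\Pi$ are of order $\sqrt N$. Truncation at $C\ell$ and the matrix Bernstein inequality [21] give $\|A^{(j)}-\Omega\|\le C\ell^2\sqrt N$ for $j=-2,-1$. By the Davis–Kahan theorem, the singular values of $B=P\Pi^\top\hat U$ are of order $\sqrt N$.

Condition on $\Pi$ and on the pairs and weights of color $-2$. The entries of $A^{(-1)}$ are then independent with subexponential norm $O(\ell^2)$. So each row of $A^{(-1)}\hat U$ is within $C\ell^3$ of its conditional mean.

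That mean is $(\Omega+E)\hat U$, where $E_{ij}=\Omega_{ij}(q-1\{\text{color}=-2\})/(1-q)$ for $i\ne j$ and $E_{ii}=-\Omega_{ii}$. Write $\hat U=UO+\Delta$, where $U$ holds the eigenvectors of $\Omega$, $O$ is orthogonal and $\|\Delta\|\le C\ell^2/\sqrt N$. Rows of $EU$ have norm $O(\sqrt\ell)$ by Hoeffding's inequality. Rows of $E\Delta$ have norm $O(\ell^2)$ by Cauchy–Schwarz.

Thus $A^{(-1)}\hat U=\Pi B+O(\ell^3)$ row by row. Appendix A gives row errors $O(\ell^{3.5}/\sqrt n)$. The spectral norm bound then gives the same error for $\tilde P$. ∎

Call a node *eligible* if it is mixed and $\pi_i\in X$. Given the set of eligible nodes, their memberships are i.i.d. with law $\mu$. W.h.p. each row set and column set has at least $cn/\ell$ of them. By Lemma 4, all active nodes are eligible. An eligible inactive node lies within $O(\beta_0)$ of the boundary of $X$, so such nodes form a fraction $O(\beta_0)$.

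**Lemma 5.** Fix a group and a function $\Phi(x,y)$, bounded by one and independent of the group. Let $\upsilon_{ij}\in[0,2]$ be i.i.d. with mean one, independent of $\Pi$ and $\Phi$. The following hold w.h.p.

(a) For every row $i$, the average of $\upsilon_{ij}\Phi(\pi_i,\pi_j)$ over active columns is $\int\Phi(\pi_i,y)\,d\mu(y)+O(\beta_0)$. The same holds with rows and columns exchanged.

(b) Suppose $\Phi$ vanishes unless $x^\top Py$ lies in a given set of measure $u\ge n^{-2}$. The average of $\Phi$ over eligible pairs is
$$\textstyle\iint\Phi\,d\mu\,d\mu+O\big(\ell^7(u/\sqrt n+\sqrt u/n)\big).$$
If $u\ge n^{-1/2}$, the average of $\upsilon\Phi$ over active pairs is $\iint\Phi\,d\mu\,d\mu+O(\ell^7u/\sqrt n)$.

*Proof.* Part (a) is Hoeffding's inequality over eligible columns, followed by deletion of the inactive ones.

For (b), let $G(y)$ be the average of $\Phi(\pi_i,y)$ over eligible rows. By Lemma 2, $\int|G|\,d\mu\le Cu$. For each $y\in X$, Chernoff's bound gives $|G(y)|\le G_0:=C(u+\ell^3/n)$ except with probability $e^{-\ell^2}$. By Fubini's theorem we may truncate $G$ at $G_0$ with negligible effect.

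Given the rows, Bernstein's inequality puts the column average of $G$ within $C(\ell\sqrt{uG_0/n}+\ell^2G_0/n)$ of $\int G\,d\mu$. This integral is an average of independent terms of size $O(u)$, so it is within $C\ell u/\sqrt n$ of its mean. The first claim follows.

If $u\ge n^{-1/2}$, every eligible row and column has a fraction $O(u)$ of its entries in the support of $\Phi$. Inserting $\upsilon$ costs $O(\ell^2\sqrt u/n)$ by Hoeffding's inequality. Deleting the inactive nodes costs $O(u\beta_0)$. ∎

### B.3 One stage of the algorithm

Call stage $s$ *feasible* if
$$\frac{b_s}{h(\beta_s)\sqrt n}\le t_s\ell^{-20},\quad\text{equivalently}\quad h^2(\beta_s)\ge\Lambda^2\ell^{40}\max\Big(\frac1n,\frac1{n^2\beta_s}\Big).\tag{5}$$
Since $h\le\sqrt2$, a feasible stage satisfies
$$b/\sqrt n\le2t\ell^{-20},\qquad n^2\beta\ge\ell^{40},\qquad n^{-1/2}\le w\le\frac{2t}{\ell^6b},\qquad b/w\le n^{-1/3}.\tag{6}$$
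For the last two inequalities, treat $\beta\ge1/n$ and $\beta<1/n$ separately.

Let $\mathcal E_s$ be the following statement. There is an affine function $g_s$, determined by the groups discarded before stage $s$, with $|g_s(\theta)-\theta|\le4\sum_{j<s}t_j$ on $\Theta$. In every other group, at the start of stage $s$,
$$|M_{ij}-g_s(\Omega_{ij})|\le t_s\quad\text{for all good rows $i$ and active columns $j$}.$$
Lemma 4 gives $\mathcal E_0$.

For the rest of this subsection, stage $s$ is feasible and we work on $\mathcal E_s$. Condition on the discarded groups, which are independent of the others. Reparametrize by $g_s$, writing $\Omega$ for $g_s(\Omega)$ and $F_\theta$ for $F_{g_s^{-1}(\theta)}$. This changes $P$ by $o(1)$ and $h$ by a factor of at most two. Lemmas 2, 3 and 5 transfer by the affine change of variable. We will not use again that $F_\theta$ has mean $\theta$.

**Lemma 6.** (Decoders) The following hold w.h.p.

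(a) For each fixed compact interval in the interior of $\Theta$, all windows centered in it are full and all bins meeting it are trusted. Every trusted bin $B$ has $\int_Bp\ge w/(2\ell)$.

(b) Let $|z-z'|\ge b$, with both windows full, and put $d=d_{z,z'}$. Then $|d|\le C\ell^2/h^2(b)$. For $\theta\in\Theta$ and $Y\sim F_\theta$,
$$|\mathbb E\,d(Y)|\le C\ell^2\ \text{ and }\ \mathbb E\,d(Y)^2\le C\ell^4/h^2(b)\quad\text{if }|\theta-z|\le2b,$$
$$|\mathbb E\,d(Y)|\le C\ell^{-4}\quad\text{if }|\theta-z|=O(\beta).$$

*Proof.* (a) A window contains every active pair of color $s$ with $|\Omega_{ij}-z|\le\beta$. Nodes in the set $X_0$ of Lemma 2 are active. Apply Lemma 5(b) to grid intervals of length $\beta/2$, and then Chernoff's bound to the colors. By (6), each window has at least $cn^2\beta/\ell^4$ pairs.

The indicators $1\{M_{ij}\in B\}$ and $1\{\Omega_{ij}\in B\}$ differ only if $\Omega_{ij}$ is within $t$ of an end of $B$. In any remaining group, Lemma 5(b) with $u=2w$ gives
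$$\operatorname{avg}\big|1\{M\in B\}-1\{\Omega\in B\}\big|+\Big|\operatorname{avg}1\{\Omega\in B\}-\int_Bp\Big|\le C\Big(t+\frac{\ell^7w}{\sqrt n}\Big).\tag{7}$$
The right side is $o(w/\ell)$, and the claims about bins follow.

(b) Condition on $\Pi$, on all colors and on the weights of earlier colors. The windows are then fixed, there are $O(n^4)$ distinct ones, and their weights are independent. Let $\bar F$ be the average law in a window of size $N$. All intervals can be bracketed, up to $\bar F$-mass $2/N$, by $O(N^2)$ intervals. Bernstein's inequality therefore gives
$$\sup_I\Big|\sqrt{\hat F_z(I)}-\sqrt{\bar F(I)}\Big|\le C\sqrt{\ell/N}\le h(\beta),$$
where the last step uses fullness and (5). All means in the window are within $3\beta$ of $z$. Hence
$$H_{\rm int}(\hat F_z,F_\theta)\le Ch(u)\quad\text{if }|\theta-z|\le u\text{ and }u\ge\beta.\tag{8}$$
Assumption 2(b) gives $h(\beta)\le C\ell^{-5}h(b)$. Apply Assumption 2(c) to one mean from each window. With (8), this gives
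$$\hat h:=H_{\rm int}(\hat F_z,\hat F_{z'})\ge ch(b)/\ell .$$

Let $I$ be the chosen interval, and put
$$\sigma=\sqrt{\hat F_z(I)}+\sqrt{\hat F_{z'}(I)}\ge\hat h,\qquad \varrho=\Big|\sqrt{F_\theta(I)}-\sqrt{\hat F_z(I)}\Big|\Big/\hat h .$$
The denominator of $d$ has absolute value $\hat h\sigma$. Therefore
$$|d|\le\hat h^{-2},\qquad|\mathbb E\,d|\le\varrho(2+\varrho),\qquad\operatorname{Var}d\le(1+\varrho)^2/\hat h^2 .$$
By (8), $\varrho\le C\ell$ in the first case and $\varrho\le C\ell^{-4}$ in the second. ∎

**Lemma 7.** W.h.p., $\mathcal E_s$ implies $\mathcal E_{s+1}$.

*Proof.* Condition also on $\mathcal L_s$.

*Step 1: the bias depends on the true mean only.* Put $\gamma(\theta)=\mathbb E_\theta\psi(\theta,Y)$ on $\Theta$, and zero elsewhere. Then $|\gamma|\le C\ell^2b$. For $|m-\theta|\le t$ we claim that
$$\mathbb E_\theta\psi(m,Y)=\theta-m+\gamma(\theta)+e(m,\theta),\tag{9}$$
where
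$$|e|\le\bar e(\theta):=C\ell^{-4}b\,1\{\operatorname{dist}(\theta,b\mathbb Z)\le t\}+t\,1\{\theta\text{ is in an untrusted bin}\}.$$
If $m$ and $\theta$ lie in the same block, then $e=0$ in a trusted bin and $e=m-\theta$ in an untrusted one. Otherwise both are within $t$ of one grid point. Lemma 6(b), applied at that end of each adjacent trusted block, shows that $\mathbb E_\theta\psi(m,Y)$ and $\gamma(\theta)$ are both $O(\ell^{-4}b)$. Since $t\le\ell^{-5}b$, the claim follows.

By Lemma 6(a), the untrusted part of $\Theta$ has measure $o(1)$. Thus $\int_\Theta\bar e=o(t)$. Over the $t$-neighborhood of a trusted bin, the integral of $\bar e$ is $O(\ell^{-4}tw)$.

*Step 2: replacing $R$ by its main term.* Put $R^*=\Omega-M+\gamma(\Omega)$. In every remaining group, the following averages of $R-R^*$ are $o(t)$:

(i) along a good row, with weights $\tilde\pi_j$, and along an active column over active rows, with weights $\tilde\pi_i$;

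(ii) over all active pairs, with the weights in (3);

(iii) over the active pairs with $M_{ij}$ in a trusted bin.

First note that $\phi^\mu$ is bounded by $C$ and has Lipschitz constant $O(\ell)$ when $\deg\phi\le\ell$. Lemmas 4 and 5(a) give $\hat\phi(i)=\phi^\mu(\pi_i)+O(\ell\beta_0)$.

Let $\upsilon_{ij}$ be the indicator that $(i,j)$ has no color below $s$, divided by its probability. Given $\Pi$ and the pairs and weights of earlier colors, the $R_{ij}$ are independent with means $\upsilon_{ij}(R^*_{ij}+e_{ij})$. Each average has at least $cn/\ell$ terms. Lemma 6(b) and Bernstein's inequality bound its fluctuation by $C\ell^6b/(h(b)\sqrt n)$, which is $o(t)$ by (5).

It remains to average
$$(\upsilon-1)(\Omega-M)+\upsilon e+(\upsilon-1)\gamma(\Omega).$$
By Chernoff's bound and (7), earlier colors occupy a fraction $O(1/\ell)$ of each averaging set. So the first term contributes $O(t/\ell)$. The second is bounded by $2\bar e(\Omega)$, and contributes $o(t)$ by Step 1 and Lemma 5.

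For the third, replace the weights by $\pi_j$ (or $\pi_i$), by $\phi_1^\mu\phi_2^\mu$, or by $1\{\Omega\in B\}$. Then apply Lemma 5 with and without $\upsilon$. In case (iii) use (7) and divide by the mass of the bin, which is at least $w/(3\ell)$. The total is $O(\ell^{10}b/\sqrt n+\ell^3bt/w)$, which is $o(t)$ by (6).

*Step 3: rapid oscillations cancel.* On each trusted bin, let $\bar\gamma$ be the $p$-weighted average of $\gamma$. Let $\bar\gamma=0$ elsewhere. Take $v$ supported on $\Theta$, and let $v_B,p_B$ denote Lebesgue averages over a trusted bin $B$. Then
$$\int_B(\gamma-\bar\gamma)v=\int_B(\gamma-\bar\gamma)(v-v_Bp/p_B).$$
Since $p_B\ge1/(2\ell)$, the last factor is at most $\operatorname{osc}_Bv+2\ell\,\mathrm{TV}(v)\operatorname{osc}_Bp$ in absolute value. Summing over bins and using (6),
$$\Big|\int(\gamma-\bar\gamma)v\Big|\le C\ell^3bw\,\mathrm{TV}(v)\le C\ell^{-3}t\,\mathrm{TV}(v).\tag{10}$$

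*Step 4: calibration.* Work in $\mathcal C_s$. By (7) and Lemma 5(b), the average of $\gamma(\Omega)$ over pairs with $M_{ij}\in B$ is within $o(t)$ of the value of $\bar\gamma$ on $B$. By Step 2(iii), $\bar R_B$ is within $t+o(t)$ of that value. Hence $\bar\gamma$ is admissible in (3), and every admissible $\xi$ satisfies $|\xi-\bar\gamma|\le4t$.

Next, $M-\Omega$ contributes only $o(t)$ to the averages in (3). The vectors $\hat\phi_1,\hat\phi_2$ are orthogonal to the columns of $\tilde\Pi$. Changing their entries by $O(\beta_0)$ makes them orthogonal to the columns of $\Pi$, at a cost $O(t\beta_0)$. They then annihilate $\Omega$. Since $M$ has rank at most $K$,
$$M=MW_{\rm c}(W_{\rm r}^\top MW_{\rm c})^{-1}W_{\rm r}^\top M .$$
Here $W_{\rm r}^\top MW_{\rm c}=\Sigma P\Sigma+o(1)$ is invertible, where $\Sigma=\int xx^\top d\mu$. Each outer factor has weighted average $O(t)$, so $M$ contributes $O(t^2)$.

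By (7), Lemmas 2 and 5, and (10), the term $\gamma(\Omega)-\bar\gamma(M)$ also contributes $o(t)$. For $(\bar\gamma-\xi)(M)$, apply (7) and Lemma 5(b) on each of the $O(1/w)$ trusted bins, and sum. Uniformly over admissible $\xi$, the average in (3) therefore equals
$$\iint(\bar\gamma-\xi)(x^\top Py)\,\phi_1^\mu(x)\phi_2^\mu(y)\,d\mu\,d\mu+o(t).$$
Taking $\xi=\bar\gamma$ shows that the minimum in (3) is $o(t)$. So these integrals are all $o(t)$ for the minimizer $\xi$.

Apply Lemma 3 to $(\bar\gamma-\xi)/(4t)$ and combine it with (10). We obtain an affine $\lambda$, with $|\lambda|\le4t$ on $\Theta$, such that
$$\Big|\int(\gamma-\xi-\lambda)v\Big|\le o(t)\,\mathrm{TV}(v)\quad\text{for all $v$ supported on }\Theta.\tag{11}$$
It is determined by $\mathcal L_s$, $\mathcal C_s$ and earlier groups. Put $g_{s+1}=(\mathrm{id}+\lambda)\circ g_s$.

*Step 5: the update.* In any other remaining group, let $\Omega^+=\Omega+\lambda(\Omega)$. This equals $\Pi P^+\Pi^\top$ with $P^+=P+o(1)$. We have
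$$T-\Omega^+=(R-R^*)+\big(\xi(\Omega)-\xi(M)\big)+(\gamma-\xi-\lambda)(\Omega).$$
Take the averages of Step 2(i). The first term gives $o(t)$. The second is bounded by $C\ell^2b\,1\{\operatorname{dist}(\Omega,w\mathbb Z)\le t\}$. By Lemmas 2 and 5(a), it gives $O(\ell^2b(t/w+\beta_0))=o(t)$. The third is a function of $\Omega$ chosen independently of this group. It gives $o(t)$ by Lemmas 2 and 5(a) and (11).

Thus $TW_{\rm c}=\Omega^+W_{\rm c}+o(t)$ on good rows, and $W_{\rm r}^\top T=W_{\rm r}^\top\Omega^++o(t)$. The update formula maps $\Omega^+$ to itself, and its middle matrix has a bounded inverse. The new pilot is therefore within $o(t)$ of $\Omega^+$ on good rows. Since $t_{s+1}\ge t_s/3$, this proves $\mathcal E_{s+1}$. ∎

### B.4 Proof of Theorem 1

Let $s^*$ be the first infeasible stage. By (6), $s^*<S$. Lemma 7 shows that w.h.p. $\mathcal E_s$ holds for all $s\le s^*$. If $\beta_{s^*}\ge2\bar\omega_n$, then Assumption 2(b) and the failure of (5) give
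$$\big(\beta_{s^*}/(2\bar\omega_n)\big)^\kappa\le L\Lambda\ell^{20}.$$
In all cases, therefore, $\beta_{s^*}\le\ell^C\bar\omega_n$ and $t_{s^*}\le\ell^C\delta_n$.

*Non-central nodes.* These are good, and so are all rows searched for corners. For $s\le s^*$, the good rows of $MW_{\rm c}$ equal those of $\Pi B$ up to $O(t_s)$, where $B=P\Sigma+o(1)$. By Appendix A, $\pi_i^{(s)}$ has error $O(t_s)$. Each move up to stage $s^*$ therefore reaches its target. The later moves have total length at most $\ell t_{s^*}$. The final error is $O(\ell t_{s^*})$.

*Central nodes.* Let $s<s^*$, and use the parametrization of B.3. Then $m_j(x)=x^\top P\pi_j+O(t)$. Let $x^*$ be a net point nearest to $\pi_i$, and let $\|x'-x^*\|\ge\ell b$.

Fix $K$ small closed balls in the interior of $X$, around linearly independent points. On one of them, $|(x'-x^*)^\top Py|\ge c\ell b$. No row of $P$ is constant, because $x_\circ$ is not a vertex. Hence $x^\top Py$ stays in a compact interior subinterval of $\Theta$ for all $x\in\mathcal S$ and all $y$ in these balls. By Lemma 6(a), the match between $x^*$ and $x'$ uses at least $cn/\ell^3$ columns.

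Given all colors and earlier data, its terms are independent. By Lemma 6(b), each has mean $O(\ell^{-4})$. Bernstein's inequality and (5) show that $x^*$ wins all its matches w.h.p. Any other candidate that wins all its matches must lie within $\ell b$ of $x^*$.

So $\pi_i^{(s)}$ has error at most $2\ell b_s$ for $s<s^*$. As before, the final error is $O(\ell^2b_{s^*})$. Nodes with $\|\pi_i-x_\circ\|\ge r$ are not central, and Lemma 4 makes the label matching correct. Both bounds follow. ∎

### B.5 Proof of Theorem 2

All our lower bounds use one reduction. Fix a small ball in the interior of $\mathcal S$, at distance more than $\frac12$ from $x_\circ$, on whose closure the $K$ coordinates are distinct. For $x$ in this ball put $x'=x+\delta v$, where $v\perp\mathbf 1$ is a fixed unit vector and $\delta$ is small.

Suppose that, for each such $x$, the laws of $(A,\pi_2,\dots,\pi_n)$ under $\pi_1=x$ and $\pi_1=x'$ are within $\frac12$ in total variation. No vector is at distance less than $\delta/2$ from both a permutation of $x$ and a permutation of $x'$. So the two failure probabilities sum to at least $\frac12$. Integrating over $x$ gives
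$$\mathbb P(\mathrm{err}_r\ge\delta/2)\ge c.\tag{12}$$
If the two laws are averaged over a prior on $\mathcal F$ that does not depend on $x$, then (12) holds for some $\mathcal F$ in its support.

(a) The squared Hellinger distance between the two laws is at most $nh^2(C\delta)$. By Assumption 2(b), this is at most $\frac14$ for $\delta=c\,\omega_n$.

For (b) we use a known reverse data-processing inequality [15], with its short proof.

**Lemma 8.** Let $F,G$ have densities $f_1,f_2$, and let $H=H(F,G)>0$. Some sublevel or superlevel set $I$ of $f_2/f_1$ satisfies
$$\big|\sqrt{F(I)}-\sqrt{G(I)}\big|\ge cH/\sqrt{\log(8/H)}.$$

*Proof.* Put $u=(1-\sqrt{f_2/f_1})_+$. By symmetry assume $\int u^2\,dF\ge H^2/2$. The region $u\le H/2$ contributes at most $H^2/4$. So some dyadic $\tau$ has $\tau^2F(u\ge\tau)\ge cH^2/\log(8/H)$. On $I=\{u\ge\tau\}$ we have $G(I)\le(1-\tau)^2F(I)$. ∎

(b) Run the ideal algorithm with $\kappa=\alpha/2$, $t_s=\beta_s$ and $S=\lceil3\ell/\alpha\rceil$. Trust the bins contained in $\Theta$. In (2) use the true probabilities and the sets of Lemma 8. The bounds of Lemma 6(b) hold by the same calculation.

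Now $\gamma$ is known, so let $\xi$ be its Lebesgue average on each bin. Then $|\int(\gamma-\xi)v|\le C\ell^2bw\,\mathrm{TV}(v)$, which is (11) with $\lambda=0$. Steps 1, 2(i) and 5 of Lemma 7 apply as long as $nh^2(\beta_s)\ge\Lambda^2\ell^{40}$. The argument for non-central nodes in B.4 gives the rate $\ell^Cn^{-1/\alpha}$. ∎

### B.6 Proof of Theorem 3

*The prior.* Partition $[0,1]$ into intervals $Z_{a,j}$, called zones, for levels $a\ge0$ and $j\in\mathbb Z/8$. Their lengths $\zeta_a$ are proportional to $(a+1)^{-2}$. Cut each level-$a$ zone into $D_a=\lceil\zeta_a2^{\alpha a}\rceil$ equal cells, whose length is of order $2^{-\alpha a}$. The *pattern* on an interval takes the values $+1,-1,-1,+1$ on its four quarters. It has zero integral and zero first moment.

Independently for each level $a$ and integer $k$, draw a function $\eta_{a,k}$ supported on $Z_{a,k\bmod8}$.

- On a *visible* level, it is a random sign times the pattern on a uniformly random cell.
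- On a *hidden* level, it consists of $4^j$ consecutive copies of the pattern filling the first cell, with $j$ uniform on $\{1,\dots,2^{n^3+a}\}$. These choices are mutually orthogonal.

With the tent functions $\tau_{a,k}(\theta)=\frac12\big(1-|2^a\theta/|\Theta|-k|\big)_+$, define a density on $[0,1]$ by
$$f_\theta=1+\sum_{a,k}\tau_{a,k}(\theta)\,\eta_{a,k}.$$
At most one term is nonzero on each zone, so $\frac12\le f_\theta\le\frac32$. Its mean is $\frac12$. Let $F_\theta$ be the equal mixture of $f_\theta$ and the law on $\{-R_0,R_0\}$ with mean $2\theta-\frac12$, where $R_0$ is a large constant. Then $F_\theta$ is bounded and has mean $\theta$.

For $u=|\theta-\theta'|$ and $\alpha<2$,
$$H^2(F_\theta,F_{\theta'})\le Cu^2+C\sum_a2^{-\alpha a}\min(1,4^au^2)\le Cu^\alpha .$$
Choose $a$ with $2\le2^au/|\Theta|<4$, and the integer $k$ nearest to $2^a\theta/|\Theta|$. Then $\tau_{a,k}(\theta)\ge\frac14$, while $f_{\theta'}=1$ on that zone. Hence $H^2\ge cu^\alpha$. If this level is visible, a quarter cell also gives $H_{\rm int}^2\ge cu^\alpha$.

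So (4) always holds. If the levels with $2^a\le4|\Theta|n^2$ are visible, every realization lies in $\mathfrak F_\alpha$. If all levels are visible, (c) holds at all distances.

Reveal, for each weight, its zone or the fact that it equals $\pm R_0$. These labels have a law that depends neither on $\Pi$ nor on the $\eta_{a,k}$. Given the labels and $\Pi$, the averaged law is a product, with one factor for the weights using each tent $(a,k)$.

*Hidden levels.* By orthogonality, a hidden factor has $\chi^2$ divergence at most $2^{n^2}/2^{n^3+a}$ from the uniform law. At most $n^2$ tents are used per level. So all hidden factors can be replaced by uniform ones at a total variation cost $o(1)$.

If every level is hidden, only the two-point component remains. It contributes at most $Cn\delta^2$ to the squared Hellinger distance. Then (12) proves (b).

From now on $\alpha<1$. Put $\beta=n^{-2/(1+\alpha)}$, so that $\delta_n^2\asymp\beta^{2-\alpha}/n$.

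*Counting means.* We claim that, with probability $1-o(1)$ and under both hypotheses:

- every interval of length $u$ contains at most $\ell^C(1+n^2u)$ of all the means;
- every interval of length $1/n$ contains at most $\ell^C$ of the means at node 1.

Let $\varrho_i=1/\|\pi_i-x_\circ\|$. It has bounded expectation because $K\ge3$. So with probability $1-o(1)$ we have $\sum_i\varrho_i\le n\ell$, and there are at most $\ell^5$ pure nodes. Given $\pi_i$, a mixed node $j$ puts $\Omega_{ij}$ in a given interval with probability at most $Cu\varrho_i$. Chernoff's bound gives the claim for node 1. It also bounds the count in each row by $m_0=\ell^6(1+n^2u)$.

Now reveal the mixed nodes one at a time, after node 1 and the pure nodes. The new counts, truncated at $m_0$, have conditional means summing to at most $Cnu\sum_i\varrho_i\le m_0$. Freedman's inequality bounds their sum by $\ell^2m_0$. A union bound over dyadic intervals of length at least $n^{-2}$ proves the claim.

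*Coarse levels.* Choose $a_0$ with $2^{-a_0}\asymp\beta\ell^{-C_0}$, for a large constant $C_0$. Reveal all $\eta_{a,k}$ with $a\le a_0$. These levels and the two-point component contribute at most
$$Cn\delta^2\,2^{(2-\alpha)a_0}\le\ell^C\delta^2/\delta_n^2\tag{13}$$
to the squared Hellinger distance, averaged over the labels.

*Fine visible levels.* Let $a>a_0$ and $D=D_a$. A factor involves at most $m=\ell^C(1+n^22^{-a})$ weights. The choice of $C_0$ ensures $m\le D/2$.

Change the amplitude of one weight in this factor from $\tau$ to $\tau'$. Given the other weights, its density relative to the uniform law on the zone is $1+\tau\bar\eta$, where $\bar\eta$ is the posterior mean of $\eta_{a,k}$. The change therefore costs at most $C(\tau-\tau')^2\,\mathbb E\|\bar\eta\|_2^2$ in squared Hellinger distance.

Let $\mathsf L_{J\pm}$ be the likelihood ratio of the other weights for cell $J$ and sign $\pm$, and let $\bar{\mathsf L}$ be the average of these ratios. At least half of the cells contain no weight, so $\bar{\mathsf L}\ge\frac12$. With $\mathbb E_0$ denoting expectation under uniform weights,
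$$\mathbb E\|\bar\eta\|_2^2=\frac1{4D^3}\sum_J\mathbb E_0\frac{(\mathsf L_{J+}-\mathsf L_{J-})^2}{\bar{\mathsf L}}\le\frac2{D^2}\Big[\Big(1+\frac1{4D}\Big)^m-1\Big]\le\frac{Cm}{D^3}.$$

If $2^a\delta$ is below a small constant, each edge at node 1 meets at most one tent of its zone under the two hypotheses together. Its amplitude changes by $O(2^a\delta)$. Otherwise compare each hypothesis with the law in which the level-$a$ amplitudes at node 1 are zero.

In either case, each factor contains at most $\ell^C$ edges at node 1. Change them one at a time, using the triangle inequality within factors and subadditivity of $H^2$ across factors. With $u=2^{-a}$, level $a$ contributes at most
$$\ell^Ca^6\,n\,\min(1,\delta^2/u^2)\,(1+n^2u)\,u^{3\alpha}.\tag{14}$$

For $cn^{-2}\le u\le\beta$, this is at most $\ell^Cn\delta^2\cdot n^2u^{3\alpha-1}$. The last factor is monotone in $u$, and its values at $\beta$ and $n^{-2}$ satisfy
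$$n^2\beta^{3\alpha-1}=\beta^{2\alpha-2}\le\beta^{\alpha-2},\qquad n^{4-6\alpha}\le n^{(4-2\alpha)/(1+\alpha)}=\beta^{\alpha-2}.$$
So these $O(\ell)$ levels also obey the bound (13).

The levels with $2^a>4|\Theta|n^2$ cost $o(1)$ if they are hidden. If they are visible, (14) sums to at most $\ell^Cn^{1-6\alpha}$, which is $o(1)$ for $\alpha>1/6$. Taking $\delta=\ell^{-C}\delta_n$ in (12) proves (a). ∎
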